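# A Bickel–Rosenblatt formula for time-varying correlation networks with any number of edges and any dependence between them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bands for a time-varying correlation network are calibrated by the maximum deviation of many dependent kernel estimators. We determine how the distribution of this maximum depends on the kernel. It is asymptotically a power of the distribution function of the largest modulus of a static complex Gaussian vector, and the kernel $K$ enters only through the factor $\|K'\|_2/\|K\|_2$ in the exponent. For stationary Gaussian fields the formula is uniform in the number of edges, in their correlation matrix and in the thresholds. It remains valid where Rice's formula is wrong by an arbitrarily large factor. It follows that variance reduction raises the simultaneous coverage probability to an explicit power, and that the uniform width reduction of Bai and Wu (2023) holds for polynomially many, arbitrarily dependent edges.

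## 1 Introduction

Networks whose edges appear and disappear over time are a common description of dependence in finance and biology. Bai and Wu (2023) infer such a network from a non-stationary time series. They estimate cross-correlation curves $\rho_z(\cdot)$, where $z\in\mathbb B$ indexes a pair of nodes and a lag, and draw an edge whenever a simultaneous confidence band (SCB) excludes the null value. The critical value of the bands is a quantile of the maximum standardized deviation $\mathcal M_K$ over all edges and times.

For one curve, estimated with kernel $K$ and bandwidth $b$, the classical approximation is

$$P(\mathcal M_K\le x)\approx\exp\Big\{-\frac{C_K}{\pi b}\,e^{-x^2/2}\Big\},\qquad C_K=\frac{\|K'\|_2}{\|K\|_2}. \tag{1.1}$$

See Bickel and Rosenblatt (1973), and Zhao (2015) for correlation curves. For a large network no such formula is available, and one uses a bootstrap that bypasses the limit law, as in Chernozhukov et al. (2014).

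The bootstrap calibrates each procedure but does not say how two procedures compare. This matters for the variance-reduced bands (RED-SCBs) of Bai and Wu, which replace $K$ by a kernel $\check K$ taken from Cheng et al. (2007). To prove that a smaller variance gives a narrower band, they must compare the critical values for $K$ and $\check K$. They do so when $|\mathbb B|=O(\log n)$ and the correlations between edges stay away from one, using results of Hüsler and Schüpbach (1988) and Royen (2014). They remark without proof that a small power of $1/b$ edges can be allowed. In both regimes the edges behave as if they were independent.

In this paper we ask how the law of $\mathcal M_K$ depends on the kernel when the edges are many and arbitrarily dependent. Let $\Sigma$ be the correlation matrix of the estimation errors, and let $\xi,\xi'$ be independent $N(0,\Sigma)$ vectors. The answer is

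$$P(\mathcal M_K\le x)\approx\exp\Big\{-\frac{C_K}{\pi b}\,P\Big(\max_{z\in\mathbb B}\big(\xi_z^2+\xi_z'^2\big)>x^2\Big)\Big\}. \tag{1.2}$$

For one edge this is (1.1). For the underlying stationary Gaussian field, the error in (1.2) tends to zero with $b$, uniformly over all $\mathbb B$, $\Sigma$ and $x$.

The closest probabilistic work concerns exits of Gaussian vector processes of fixed dimension. It proceeds either by counting exits (Belyaev, 1968; Lindgren, 1980; Aronowich and Adler, 1986) or by the double-sum method (Piterbarg, 1996; Dębicki et al., 2020; Ievlev et al., 2026). In a large network the exits can cluster, and we show that their expected number then gives the wrong constant. We know of no earlier exact formula that is uniform in the dimension and the dependence.

Our proof compares the field with a cosine process. For scalar processes this is a classical use of Slepian's inequality (Leadbetter et al., 1983, Chapter 7). That inequality is unavailable here because the covariances between edges have both signs. The comparison bound of Chernozhukov et al. (2015) grows with $|\mathbb B|$ and controls only absolute errors. We prove instead a comparison inequality with a relative error that does not depend on the dimension (Proposition A.1).

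Section 2 describes the setting and the formula, and Section 3 states the theorems. Section 4 explains their use in calibration, and Section 5 concludes. All proofs are in Appendix A.

## 2 Main results

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Let $\mathcal K$ be the class of nonzero, compactly supported, absolutely continuous functions whose derivative has bounded variation. For $K\in\mathcal K$ put

$$\kappa_K=\int K^2,\qquad R_K(t)=\kappa_K^{-1}\int K(s)K(s+t)\,ds .$$

Then $R_K''(t)=-\kappa_K^{-1}\int K'(s)K'(s+t)\,ds$ is Lipschitz, and $R_K''(0)=-C_K^2$. The constant $c_0$ is chosen so that the kernels under discussion vanish outside $[-c_0,c_0]$.

### 2.1 Maximum deviation and variance reduction

Let $\hat\rho_z$ be an estimator of $\rho_z$ with kernel $K$ and bandwidth $b_z\le b$. The difference-based estimators of Bai and Wu satisfy

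$$\hat\rho_z(t)-\rho_z(t)\approx\frac1{nb_z}\sum_{j=1}^nK\Big(\frac{t_j-t}{b_z}\Big)\Xi_{z,j},\qquad t_j=j/n, \tag{2.1}$$

where the $\Xi_{z,j}$ are centered and locally stationary. Let $\Omega(t)$ be their long-run covariance matrix and $\Sigma(t)$ the corresponding correlation matrix. Neither depends on the kernel. Define

$$\mathcal M_K=\max_{z\in\mathbb B}\sup_{t\in\mathcal T}\frac{\sqrt{nb_z}\,|\hat\rho_z(t)-\rho_z(t)|}{\sqrt{\kappa_K\Omega_{zz}(t)}},\qquad \mathcal T=[c_0b,\,1-c_0b].$$

The interval $\mathcal T$ omits the boundary strips, where the effective kernel changes.

Variance reduction with parameters $0<|r|<1$ and $\delta>0$ replaces $K$ by

$$\check K(t)=\frac12\sum_{\pm}\sum_{j=0}^2A_j(\pm r)\,K\big(t+(\pm r+1-j)\delta\big),$$

where $A_0(r)=r(r-1)/2$, $A_1(r)=1-r^2$ and $A_2(r)=r(r+1)/2$. The kernels admitted by Bai and Wu belong to $\mathcal K$, and so does $\check K$. Each inner sum multiplies the Fourier transform of $K$ at frequency $\omega$ by a factor of squared modulus $1-r^2(1-r^2)(1-\cos\delta\omega)^2$. This gives the inequality $\kappa_{\check K}<\kappa_K$ of Cheng et al. (2007).

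### 2.2 The envelope probability

A *configuration* consists of a finite set $\mathbb B$, a possibly singular correlation matrix $\Sigma$ on $\mathbb B$, and thresholds $u_z>0$. Its *envelope probability* is

$$\mathfrak p=P\big(\xi_z^2+\xi_z'^2>u_z^2\text{ for some }z\in\mathbb B\big),\qquad \xi,\xi'\ \text{independent }N(0,\Sigma).$$

We write $\mathfrak p(\Sigma,x)$ when all thresholds equal $x$.

With time measured in bandwidths, the stationary Gaussian counterpart of (2.1) is

$$Z_z(t)=\kappa_K^{-1/2}\int K(s-t)\,dW_z(s),$$

where $W$ is a Brownian motion with covariance rate $\Sigma$. Its exit probability is

$$P_K(T)=P\big(|Z_z(t)|>u_z\text{ for some }z\in\mathbb B,\ 0\le t\le T\big).$$

The envelope probability is the exit probability of the cosine process $\xi\cos t+\xi'\sin t$ on $[0,\pi]$. Our main result says that it determines $P_K(T)$ asymptotically, for every kernel.

## 3 Theoretical properties

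**Theorem 3.1.** *Let $K\in\mathcal K$. The suprema below are over configurations, of any size.*

*(i) (Tail formula.) For every $T>0$,*

$$\lim_{\epsilon\downarrow0}\ \sup_{\mathfrak p\le\epsilon}\ \Big|\frac{P_K(T)}{\mathfrak p}-\frac{C_KT}{\pi}\Big|=0 .$$

*(ii) (Long intervals.)*

$$\lim_{T\to\infty}\ \sup\ \Big|1-P_K(T)-\exp\Big(-\frac{C_KT}{\pi}\,\mathfrak p\Big)\Big|=0 .$$

**Remark 3.1.** A norm ball is a countable intersection of symmetric slabs. By monotone convergence, the theorem therefore holds for the event $\sup_{t\le T}\|Z(t)\|>u$, with

$$\mathfrak p=P\Big(\sup_t\|\xi\cos t+\xi'\sin t\|>u\Big),$$

uniformly over all norms and dimensions. This covers chi-square processes with any number of degrees of freedom, and the operator norm of a matrix-valued process.

We now allow $\Sigma$ to vary in time and the bandwidths to differ between edges.

**Assumption 3.1.** For some $c>0$ the following hold as $n\to\infty$.

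(A1) $|\mathbb B|\le n^{1/c}$, $\ n^{c-1}\le b\le n^{-c}$ and $cb\le b_z\le b$.

(A2) $\Sigma(\cdot)$ is continuous, and $\Sigma_{zz'}(s)-\Sigma_{zz'}(t)=O(n^{-c})$ uniformly in $z,z'$ and $|s-t|\le b$.

(A3) There is a centered Gaussian array $(G_{z,i}:z\in\mathbb B,\ t_i\in\mathcal T)$ such that the Kolmogorov distance between $\mathcal M_K$ and $\max|G_{z,i}|$ tends to zero and, uniformly,

$$\operatorname{Cov}(G_{z,i},G_{z',i'})=\frac{\Sigma_{zz'}(t_i)}{\kappa_K\sqrt{b_zb_{z'}}}\int K\Big(\frac{s-t_i}{b_z}\Big)K\Big(\frac{s-t_{i'}}{b_{z'}}\Big)ds+O(n^{-c}). \tag{3.1}$$

**Remark 3.2.** The Gaussian approximation in (A3) is the kind of conclusion given by Theorem 3.1 of Bai and Wu, and we take it as a hypothesis. Their array has the covariance of the standardized sums in (2.1), for which (A2) and (3.1) are the usual consequences of local stationarity.

Indeed, suppose that the $\Xi_z$ are uniformly bounded and stochastically Lipschitz in $L^2$, that their covariances decay geometrically beyond the differencing lag $h$, and that $\Omega_{zz}$ is bounded below. Lags above $H=h+C\log n$ are then negligible. Freezing time within a window costs $O(Hb)$. Replacing the double kernel sum by an integral costs $O(H^2/(nb))$. Both errors are polynomially small if, for example, $n^{-1/4}\le b\le n^{-1/6}$ and $h=O(b^{-1/2})$.

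**Assumption 3.2.** There are fixed numbers $1\ge\tau_1>\dots>\tau_{j_0}>0$ such that every $b_z$ equals some $\tau_jb$.

This holds for a common bandwidth, and for bandwidths on a fixed grid of multiples of $b$. Let $\Sigma_j(t)$ be the submatrix of $\Sigma(t)$ for the edges with bandwidth $\tau_jb$. With the convention that an empty class contributes zero, put

$$\lambda(t,x)=\frac1\pi\sum_{j}\frac{\mathfrak p(\Sigma_j(t),x)}{\tau_j},\qquad \Lambda_n(x)=\frac1b\int_0^1\lambda(t,x)\,dt .$$

The function $\Lambda_n$ does not involve the kernel.

**Theorem 3.2.** *Let $K\in\mathcal K$. Under Assumptions 3.1 and 3.2,*

$$\sup_{x>0}\big|P(\mathcal M_K\le x)-\exp\{-C_K\Lambda_n(x)\}\big|\to0 .$$

**Corollary 3.1.** *Let Assumption 3.1 hold for two kernels $K,\check K\in\mathcal K$, with the same bandwidths and the same $\Sigma(\cdot)$. Let $\tilde r$ and $\check r$ be the $(1-\alpha)$-quantiles of $\mathcal M_K$ and $\mathcal M_{\check K}$, where $\alpha\in(0,1)$ is fixed.*

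*(i) (Power law.) Under Assumption 3.2 we have $\check r-\tilde r\to0$ and, with $\theta=C_{\check K}/C_K$,*

$$\sup_x\big|P(\mathcal M_{\check K}\le x)-P(\mathcal M_K\le x)^{\theta}\big|\to0 .$$

*(ii) (Uniform width reduction.) Even without Assumption 3.2, $\check r/\tilde r\to1$. The ratio of the widths of the two bands thus tends to $(\kappa_{\check K}/\kappa_K)^{1/2}$ at all edges and times.*

Part (ii) gives the width reduction of Bai and Wu without their conditions on $|\mathbb B|$ and on the correlations between edges. Part (i) is finer, since it identifies the effect of the kernel on the scale of the fluctuations of the maximum.

The expected number of exits is also proportional to $C_K$, so one might hope to obtain these results from Rice's formula. The next proposition shows that this fails already in a one-factor network of polynomial size.

**Proposition 3.1.** *Fix $\rho,\beta\in(0,1)$. Let $N=|\mathbb B|\to\infty$, with $\Sigma_{zz'}=\rho$ for $z\ne z'$. Define $a$ by $N\Phi(-a)=1$, and put*

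$$s=\sqrt{\rho/(1-\rho)},\qquad y=\beta sa,\qquad u_z\equiv x=\sqrt{1-\rho}\,(a+sy).$$

*Then*

$$\mathfrak p\sim\Gamma(1-\beta)\Big(1+\frac1{\beta s^2}\Big)^{\beta/2}e^{-y^2/2},$$

*and, for fixed $T$,*

$$\frac{P_K(T)}{E\,\#\{\text{exits of }Z\text{ from }[-x,x]^{\mathbb B}\text{ during }[0,T]\}}\to\sqrt\rho\,\Big(1+\frac1{\beta s^2}\Big)^{\beta/2}<1 .$$

Here $\mathfrak p=N^{-\beta^2s^2+o(1)}$, so $x$ is a critical value for a network whose size is polynomial in $1/b$. The limiting ratio tends to $\sqrt\rho$ as $\beta\to0$, so it can be arbitrarily small.

## 4 Implementation

Under Assumptions 3.1 and 3.2, one calibration serves all kernels. Suppose that a bootstrap consistently estimates the law of $\mathcal M_K$ in Kolmogorov distance. By Theorem 3.2, its quantile at level

$$(1-\alpha)^{C_K/C_{\check K}}$$

is an asymptotically exact $(1-\alpha)$ critical value for $\mathcal M_{\check K}$. RED-SCBs with different parameters $(r,\delta)$ can therefore all be calibrated from a single bootstrap run for the original bands.

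If $\Sigma(\cdot)$ is known, the critical value can instead be found by solving $C_K\Lambda_n(x)=-\log(1-\alpha)$. This requires only static Gaussian vectors of dimension $|\mathbb B|$.

## 5 Conclusion and future work

The law of the maximum deviation of a network separates into one constant determined by the kernel and one static probability determined by the dependence between edges.

Three questions remain. Our proof gives no rate of convergence, and we have not studied the finite-sample accuracy numerically. The exact formula is proved for finitely many bandwidth ratios, while for a continuum of ratios we prove only Corollary 3.1(ii). Finally, discontinuous kernels give non-differentiable fields, for which the cosine process is not the right comparison.

## Appendix A. Proofs

We use the following standard facts.

**(F1)** Let $Y_h\sim N(0,\mathsf C(h))$ with $\mathsf C$ continuously differentiable, and let $f\in C^2$ have derivatives of polynomial growth. Then $\frac d{dh}Ef(Y_h)=\frac12E\langle\mathsf C'(h),\nabla^2f(Y_h)\rangle$.

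**(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, a convex function of a Gaussian vector has a log-concave distribution function.

**(F3)** If $Y$ has a log-concave density, then $P(Y>EY)\ge1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). If also $Y\ge0$, then $(EY^k/k!)^{1/k}$ is nonincreasing in $k$, so $EY^6\le20(EY^3)^2$ (Barlow et al., 1963).

**(F4)** If a Gaussian functional $Q$ is $L_0$-Lipschitz in the Cameron–Martin norm, then $\Phi^{-1}\{P(Q>x-L_0y)\}\ge\Phi^{-1}\{P(Q>x)\}+y$ for $y>0$ (Borell, 1975).

**(F5)** Let $Y,Y'$ be centered Gaussian vectors in $\mathbb R^p$. Suppose that $Y$ has unit variances and that the two covariance matrices differ entrywise by at most $\Delta$. Then the Kolmogorov distance between $\max|Y_i|$ and $\max|Y_i'|$ is at most $C\Delta^{1/3}\{1\vee\log(2p/\Delta)\}^{2/3}$. Moreover, $\max|Y_i|$ falls in any given interval of length $\epsilon$ with probability at most $C\epsilon\sqrt{\log2p}$ (Chernozhukov et al., 2015, Theorems 2 and 3).

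An *$R$-process* is a continuous process $X$ in $\mathbb R^d$ whose coordinates are independent, centered, stationary Gaussian processes with unit variance and correlation function $R$. Choose unit vectors $\mathbf a_z$ with $\Sigma_{zz'}=\langle\mathbf a_z,\mathbf a_{z'}\rangle$. Then we may write $Z_z=\langle\mathbf a_z,X\rangle$ for an $R_K$-process $X$. After deleting redundant constraints, no two of the $\mathbf a_z$ are parallel.

We write $P_R(T)$ for the probability that an $R$-process is outside

$$\mathcal D=\{y:|\langle\mathbf a_z,y\rangle|\le u_z\text{ for all }z\}$$

at some time in $[0,T]$. Thus $P_{\cos}(\pi)=\mathfrak p$.

### A.1 A dimension-free comparison inequality

**Proposition A.1.** *Let $A\ge1$, $\ \gamma,\varepsilon\in(0,1]$ and $a,\ell>0$. Suppose that the correlation functions $R_0,R_1\in C^2$ satisfy, for $i=0,1$ and $0\le t\le(1+2\gamma)\ell$,*

$$-R_i'(t)\ge at,\qquad |R_i''(t)|\le Aa,\qquad |R_1(t)-R_0(t)|\le\varepsilon at^3/\ell . \tag{A.1}$$

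*Let $F:\mathbb R^d\to[0,\infty)$ be convex and Lipschitz, and let $L$ be uniform on $[\ell,(1+\gamma)\ell]$. Put $S_i=\sup_{0\le t\le L}F(X_i(t))$, where $X_i$ is an $R_i$-process independent of $L$. If $\chi\in C^2[0,\infty)$ satisfies $|x\chi'(x)|+|x^2\chi''(x)|\le Bx^4$, then*

$$|E\chi(S_1)-E\chi(S_0)|\le CB\varepsilon^{2/3}ES_0^4 ,$$

*where $C$ depends only on $A$ and $\gamma$.*

We interpolate a soft maximum, as in Chatterjee (2005). We control near-ties by a small random perturbation, a device familiar from spin glasses (Ghirlanda and Guerra, 1998). The main point is Step 3. There we slide one time interval relative to another, and convexity makes the leading term of the second derivative nonnegative.

**Proof.** Rescaling time, we take $\ell=1$. By uniform approximation, we may assume that $F$ is smooth, that its derivatives of positive order are bounded, and that $\inf F>0$.

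For $\omega\in[0,1]$ let $X$ be an $R$-process with $R=(1-\omega)R_0+\omega R_1$. This $R$ satisfies the first two conditions in (A.1). Let $\eta$ be an independent Brownian motion with $\eta(-1)=0$ and variance rate $v=\varepsilon^{4/3}$, and put $\|\eta\|=\sup_{[0,3]}|\eta|$. For $q\ge4$ and an interval $I$, define

$$M_I=\Big(\int_Ie^{q\eta(t)}F(X(t))^q\,dt\Big)^{1/q},\qquad \nu_I(dt)=M_I^{-q}e^{q\eta(t)}F(X(t))^q\,\mathbf 1_I(t)\,dt .$$

We drop the subscript when $I=[0,L]$, and put $m=m(\omega)=EM^4$.

Let $M_I^\circ$ denote $M_I$ with $\eta$ replaced by $0$. We have $M\ge e^{-\|\eta\|}M^\circ_{[0,1]}$ and $M^\circ_{[0,3]}\le\sum_{j=1}^3M^\circ_{[j-1,j]}$. Stationarity and independence therefore give

$$E(M^\circ_{[0,3]})^4\le Cm . \tag{A.2}$$

Finally, put $\sigma(s,t)=\langle\nabla\log F(X(s)),\nabla\log F(X(t))\rangle$, and define a measure $\mu$ by

$$\mu(f)=q\,E\Big[M^4\iint_{s<t}f\ \nu(ds)\nu(dt)\Big].$$

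**Step 1: interpolation.** Apply (F1) with the integral defining $M$ replaced by a Riemann sum, integrate in $\omega$, and pass to the limit by dominated convergence. The diagonal terms vanish because $R_0(0)=R_1(0)$. For almost every $\omega$ we obtain

$$\frac d{d\omega}E\chi(M)=E\Big[\{M^2\chi''(M)-(q-1)M\chi'(M)\}\iint_{s<t}(R_1-R_0)(t-s)\,\sigma(s,t)\,\nu(ds)\nu(dt)\Big].$$

Hence

$$\Big|\frac d{d\omega}E\chi(M)\Big|\le B\varepsilon\ \mu\big(a|\sigma|(t-s)^3\big). \tag{A.3}$$

**Step 2: near-ties.** We show that for $0<r\le1$,

$$\mu(t-s\ge r)\le Cm\,v^{-1/2}r^{-3/4}. \tag{A.4}$$

The tent functions $\phi_j(t)=(1-|2t/r-j|)_+$, $\ 0\le j\le\lceil4/r\rceil$, sum to one on $[0,2]$, and at most two of them are nonzero at any point. If $t-s\ge r$, none is nonzero at both $s$ and $t$, so $\sum_j\{\phi_j(s)-\phi_j(t)\}^2\ge1$. Therefore

$$\mu(t-s\ge r)\le q\sum_jE[M^4\operatorname{Var}_\nu\phi_j].$$

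The derivative of $M^4\nu(\phi_j)$ with respect to $\eta$ in the direction $\phi_j$ is $M^4\{4\nu(\phi_j)^2+q\operatorname{Var}_\nu\phi_j\}$. Gaussian integration by parts gives

$$qE[M^4\operatorname{Var}_\nu\phi_j]\le E[M^4\nu(\phi_j)\zeta_j],\qquad \zeta_j=v^{-1}\!\int\phi_j'\,d\eta\sim N\Big(0,\frac4{vr}\Big).$$

Since $\sum_j\nu(\phi_j)=1$, the sum over $j$ is at most

$$E(M^\circ_{[0,3]})^4\ E\Big[e^{4\|\eta\|}\max_j|\zeta_j|\Big].$$

Now (A.4) follows from (A.2), Hölder's inequality and the bound $\|\max_j|\zeta_j|\|_4\le Cr^{-1/4}(vr)^{-1/2}$.

**Step 3: sliding.** We show that for $0<r\le1$,

$$\mu(a^2\sigma^2;\ t-s\ge r)\le Cm\,r^{-5}. \tag{A.5}$$

*(a) Reduction to two intervals.* Put $g=\gamma r/4$. For $h\in[g,2g]$ and $0<c<L-h$, let

$$I=[0,c],\qquad J=[c+h,\,c+h+c'],\qquad c'=L-c-h .$$

If $t-s\ge r$, then $a^2\le R'(t-s)^2/r^2$. Also, for each $h$, we have $(s,t)\in I\times J$ for a set of values of $c$ of measure at least $r/2$. Define

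$$k(x,y)=1+q\Big\{\frac{xy}{(x^q+y^q)^{2/q}}\Big\}^{q-2}.$$

Since $M^q\ge M_I^q+M_J^q$, on $I\times J$ we have

$$qM^4\,\nu\otimes\nu\le k(M_I,M_J)\,M_I^2M_J^2\ \nu_I\otimes\nu_J .$$

Put

$$V=k(M_I,M_J)\,M_I^2M_J^2\iint\sigma(s,t)^2R'(t-s)^2\,\nu_I(ds)\nu_J(dt).$$

Changing variables from $L$ to $c'$ gives

$$\mu(a^2\sigma^2;\ t-s\ge r)\le\frac2{\gamma r^3g}\iint_{c,c'>0,\ c+c'\le1+\gamma}\ \int_g^{2g}EV\,dh\,dc\,dc' .$$

It therefore suffices to prove, for fixed $c$ and $c'$, that

$$\int_g^{2g}EV\,dh\le Cm/g . \tag{A.6}$$

On $J$, replace $\eta(t)$ by $\eta(t-h+2g)$. In distribution, this changes only the increment of $\eta$ across the gap, from $N(0,vh)$ to $N(0,2vg)$. For $h\in[g,2g]$ the first density is at most $\sqrt2$ times the second. It is thus enough to prove (A.6) after this replacement.

Condition on $\eta$, and replace the integrals over $I$ and $J$ by Riemann sums whose nodes move with the intervals. By stationarity, $h$ now enters the law of $(M_I,M_J)$ only through the cross-covariance matrix

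$$\mathsf C(h)=\big(R(t-s)\big)_{s\in I,\,t\in J}\otimes\mathrm{Id}_d .$$

We let $h$ range over $[g/2,3g]$. Then $g/2\le t-s\le1+2\gamma$ for all $s\in I$ and $t\in J$.

*(b) A test function.* Let

$$H(x,y)=\int_0^x\!\!\int_0^y(x-x')(y-y')\,k(x',y')\,dy'dx',\qquad H_{ij}=\partial_x^i\partial_y^jH .$$

Since $k(x,y)-1\le q\{(x\wedge y)/(x\vee y)\}^{q-2}$, we have $\int_0^\infty\{k(x,y)-1\}\,dy\le6x$. By the symmetry of $k$,

$$0\le H_{11}\le4xy,\qquad 0\le H\le x^2y^2 . \tag{A.7}$$

If $x'/x$ and $y'/y$ lie in $[1-1/q,1]$, then $k(x',y')\ge e^{-2}k(x,y)$. Hence

$$H_{ij}(x,y)\ge e^{-2}k(x,y)\,(x/q)^{2-i}(y/q)^{2-j},\qquad i,j\in\{1,2\}. \tag{A.8}$$

*(c) Differentiation in $h$.* Put $N(h)=EH(M_I,M_J)$. Let $\mathsf P_1=\nabla^2M_I$ and $\mathsf P_2=\nabla M_I\nabla M_I^\top$, where derivatives are taken in the values of $X$ at the nodes. Define $\mathsf Q_1,\mathsf Q_2$ in the same way from $M_J$. Applying (F1) twice gives

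$$N''(h)=E\sum_{i,j=1}^2H_{ij}\operatorname{tr}\big(\mathsf P_i\mathsf C'\mathsf Q_j\mathsf C'^\top\big)+E\Big[H_{11}M_IM_J\iint\sigma\,R''(t-s)\,\nu_I(ds)\nu_J(dt)\Big]. \tag{A.9}$$

Let $\mathbf y_s$ be the vector with $\nabla\log F(X(s))$ in the block of the node $s$ and zeros elsewhere. Then $\nabla M_I=M_I\int\mathbf y_s\,\nu_I(ds)$. Differentiating again and using $\nabla^2F\succeq0$ gives

$$\mathsf P_1\succeq(q-1)M_I\operatorname{Cov}_{\nu_I}(\mathbf y_s)\succeq0 .$$

Consequently

$$\mathsf P_2+\frac{M_I}q\mathsf P_1\succeq\frac34M_I^2\int\mathbf y_s\mathbf y_s^\top\nu_I(ds),$$

and the same holds for $J$.

Each trace in (A.9) is the trace of a product of two positive semidefinite matrices, so it is nonnegative. Moreover, $\mathbf y_s^\top\mathsf C'\mathbf y_t=\sigma(s,t)R'(t-s)$. By (A.8), the first term of (A.9) is therefore at least $\frac9{16e^2}EV\ge EV/14$.

For the second term, note that $|R''(t-s)|\le2A|R'(t-s)|/g$. Using (A.7), $k\ge1$ and Young's inequality, its absolute value is at most $EV/28+Cg^{-2}E[M_I^2M_J^2]$. Thus

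$$EV\le28N''(h)+Cg^{-2}E[M_I^2M_J^2].$$

Multiply this inequality by a smooth cutoff with values in $[0,1]$ that equals one on $[g,2g]$, is supported in $(g/2,3g)$, and has second derivative $O(g^{-2})$. Integrate by parts twice and use $0\le N\le E[M_I^2M_J^2]$. This gives

$$\int_g^{2g}EV\,dh\le Cg^{-2}\int_{g/2}^{3g}E[M_I^2M_J^2]\,dh .$$

Let the Riemann sums converge and average over $\eta$. Both $M_I$ and $M_J$ are at most $e^{\|\eta\|}M^\circ_{[0,3]}$, so (A.2) yields (A.6), and hence (A.5).

**Step 4: conclusion.** Split (A.3) into the ranges $r\le t-s\le2r$, with $r=1,\frac12,\frac14,\dots$. The Cauchy–Schwarz inequality, (A.4) and (A.5) give

$$\Big|\frac d{d\omega}E\chi(M)\Big|\le CB\varepsilon v^{-1/4}m\sum_rr^{3-3/8-5/2}\le CB\varepsilon^{2/3}m(\omega).$$

Taking $\chi(x)=x^4$ and applying Gronwall's lemma shows that $m(\omega)\le Cm(0)$. For general $\chi$, the values of $E\chi(M)$ at $\omega=0$ and $\omega=1$ therefore differ by at most $CB\varepsilon^{2/3}m(0)$.

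Now let $q\to\infty$. At $\omega=i\in\{0,1\}$, the variable $M$ converges to $e^{\Delta}S_i$ for some $\Delta$ with $|\Delta|\le\|\eta\|$, and the convergence is dominated. Finally,

$$E|\chi(e^\Delta S_i)-\chi(S_i)|\le B\,E\big[\|\eta\|e^{4\|\eta\|}\big]ES_i^4\le CB\varepsilon^{2/3}ES_i^4 ,$$

and the bound $m(1)\le Cm(0)$ gives $ES_1^4\le CES_0^4$ in the limit. ∎

### A.2 Auxiliary lemmas

To apply Proposition A.1 we need a convex function that describes $\mathcal D$ and has a fourth moment of the order of $\mathfrak p$. For weights $\beta_z>0$ put

$$F(y)=\max_z\{1+\beta_z(|\langle\mathbf a_z,y\rangle|-u_z)\}_+,\qquad S(T)=\sup_{0\le t\le T}F(G\cos t+G'\sin t),$$

where $G,G'$ are independent standard Gaussian vectors. For any weights, $\mathcal D=\{F\le1\}$.

**Lemma A.1.** *If $\mathfrak p\le1/300$, the weights can be chosen so that*

$$ES(\pi)^4\le P(S(\pi)>0)\le150\,\mathfrak p . \tag{A.10}$$

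*With these weights, if $R_0=\cos$ and $R_1=R$ satisfy (A.1), then*

$$|EP_R(L)-EP_{\cos}(L)|\le C\varepsilon^{2/9}\big\{P(S(L)>0)+ES(L)^4\big\}\le C'\varepsilon^{2/9}\mathfrak p , \tag{A.11}$$

*where $C$ and $C'$ depend only on $A$ and $\gamma$.*

**Proof.** Let $\varrho_z=|\langle\mathbf a_z,G+iG'\rangle|$ and $f_z=1+\beta_z(\varrho_z-u_z)$, so that $S(\pi)=\max_z(f_z)_+$. The events

$$D_z=\{f_z>0,\ f_z\ge f_{z'}\text{ for all }z'\}$$

partition $\{S(\pi)>0\}$ up to null sets.

First, $f_z$ has a log-concave density given $D_z$. To see this, write $G+iG'=e^{i\phi}(\varrho_z\mathbf a_z+Y)$, where $Y$ is a standard complex Gaussian vector orthogonal to $\mathbf a_z$ and independent of $(\varrho_z,\phi)$. The pair $(\varrho_z,Y)$ has a log-concave density. As functions of this pair, $f_z$ is affine and every $f_{z'}$ is convex. So $D_z$ is convex, and (F2) applies.

Let $\beta_0=1/(2\max_zu_z)$, and minimize $ES(\pi)^4$ over weights $\beta_z\ge\beta_0$. A minimizer exists because the objective is continuous and coercive. At the minimizer, the partial derivative

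$$4\beta_z^{-1}E[f_z^4-f_z^3;D_z]$$

is nonnegative, and it vanishes if $\beta_z>\beta_0$.

Write $E_z$ for expectation given $D_z$, when $P(D_z)>0$. The conditional law of $f_z$, reweighted by $f_z^3$, is log-concave and has mean at least one. By (F3), $E_z[f_z^3;f_z>1]\ge E_zf_z^3/e$. The Cauchy–Schwarz inequality and (F3) then give

$$P(f_z>1\mid D_z)\ge\frac1{20e^2}>\frac1{150}.$$

Summing over $z$ yields $P(S(\pi)>0)\le150\mathfrak p\le1/2$.

No weight equals $\beta_0$, since that would force $f_z\ge1/2$ everywhere. Hence $E_zf_z^4=E_zf_z^3\le(E_zf_z^4)^{3/4}$, so $E_zf_z^4\le1$. This proves (A.10).

For fixed $T$, the function $x\mapsto-\log P(S(T)\le x)$ is nonnegative and nonincreasing on $[0,\infty)$, and it is convex by (F2). Its value at zero is at most $2P(S(T)>0)$. For $0<\delta\le1/2$ it follows that

$$P(1-\delta<S(T)\le1+\delta)\le8\delta\,P(S(T)>0).$$

Apply Proposition A.1 to smooth functions $\chi$ that rise from $0$ to $1$ on $[1-\delta,1]$ or on $[1,1+\delta]$. These have $B\le C\delta^{-2}$. Taking $\delta=\varepsilon^{2/9}/2$ gives (A.11). ∎

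The next lemma replaces the usual double-sum estimate. Let $X(t)=\kappa_K^{-1/2}\int K(s-t)\,dW(s)$, where $W$ is a standard Brownian motion in $\mathbb R^d$.

**Lemma A.2.** *Fix a compact interval $I$ and an open set $O$ such that, for every $t\in I$, the function $K(\cdot-t)$ is not identically zero on $O$. Let $\mathcal E$ be the event that $X(t)\notin\mathcal D$ for some $t\in I$. Let $\mathcal E'$ be any event determined by the noise $dW$ outside $O$. For each $\delta\in(0,1)$ there is $p_0>0$, depending only on $K,I,O,\delta$, such that*

$$P(\mathcal E\cap\mathcal E')\le\delta\{P(\mathcal E)+P(\mathcal E')\}\qquad\text{whenever }P(\mathcal E)\le p_0 .$$

**Proof.** After cutting $I$ into finitely many pieces, we may assume that there is $\psi\in C_c^\infty(O)$ with $\|\psi\|_2=1$ and

$$\alpha(t):=\kappa_K^{-1/2}\int K(s-t)\psi(s)\,ds>0\qquad\text{on }I .$$

Put $G=\int\psi\,dW$ and $U(t)=X(t)/\alpha(t)-G$. Then $G$ is independent of $(U,\mathbf 1_{\mathcal E'})$. We have $P(\mathcal E\mid U)=g(U)$, where $g(U)$ is the standard Gaussian measure of the union of the half-spaces

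$$\{y:\pm\langle\mathbf a_z,y+U(t)\rangle>u_z/\alpha(t)\},\qquad z\in\mathbb B,\ t\in I .$$

Consider any union of open half-spaces, of measure $g$, and translate some of them by a common vector $w$. The original union meets each line parallel to $w$ in two disjoint, possibly empty, half-lines. Call their one-dimensional Gaussian masses $p_1$ and $p_2$. On that line the new union has mass at most $\Psi(p_1)+\Psi(p_2)$, where $\Psi(p)=\Phi(\Phi^{-1}(p)+|w|)$ is concave. By Jensen's inequality the new union has measure at most $2\Psi(g/2)$. So $\Phi^{-1}(g/2)$ increases by at most $|w|$.

We iterate this over the increments of a continuous path $w(\cdot)$ on finer and finer finite sets of times. Adding $w(\cdot)$ to $U$ is then seen to change $Q=\Phi^{-1}(g(U)/2)$ by at most $\sup|w|$ plus the length of the path.

The map $t\mapsto\kappa_K^{-1/2}K(\cdot-t)/\alpha(t)-\psi$ is Lipschitz from $I$ into $L^2$. Hence $Q$ is Lipschitz in the Cameron–Martin norm of $W$, with a constant that does not depend on $d$ or $\mathcal D$.

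Write $P(g(U)>\delta)=\Phi(-x_0)$. By (F4),

$$P(\mathcal E)=2E\Phi(Q)\ge c_1\Phi(1-x_0),$$

where $c_1>0$ depends only on $K,I,O,\delta$. As $P(\mathcal E)\to0$ we therefore have $x_0\to\infty$ and $\Phi(-x_0)=o(P(\mathcal E))$, uniformly. The lemma follows from

$$P(\mathcal E\cap\mathcal E')=E[g(U)\mathbf 1_{\mathcal E'}]\le\delta P(\mathcal E')+\Phi(-x_0).\qquad∎$$

### A.3 Proof of Theorem 3.1

**Proof of (i).** Rescaling time, we may assume that $C_K=1$. It suffices to prove $P_K(T)/\mathfrak p\to T/\pi$ along an arbitrary sequence of configurations with $\mathfrak p\to0$.

Since $R_K''$ is Lipschitz, for all small $\ell$ the pair $(\cos,R_K)$ satisfies (A.1) with

$$\gamma=1,\qquad a=\tfrac12,\qquad A=2,\qquad \varepsilon=C\ell . \tag{A.12}$$

By (A.11) and a union bound, $P_K(T)=O(\mathfrak p)$ for every $T$.

**Step 1: additivity in time.** We show that

$$P_K(T)=TP_K(1)+o(\mathfrak p). \tag{A.13}$$

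Let $I$ and $J$ be disjoint compact intervals, with $I$ to the left of $J$. Apply Lemma A.2 with $O=(-\infty,\ \min\operatorname{supp}K+\min J)$. It shows that the probability of an exit in both intervals is $o(\mathfrak p)$.

Given $T'$, let $j=\lceil T'/T\rceil$. The interval $[0,T']$ is covered by $j$ compact intervals of length $T$, and it contains $j-1$ disjoint ones. Bonferroni's inequalities give

$$\Big|\frac{P_K(T')}{T'}-\frac{P_K(T)}T\Big|\le\frac{P_K(T)}{T'}+o(\mathfrak p).$$

Comparing this with the case $T=1$, and then letting $T'\to\infty$, proves (A.13).

**Step 2: the cosine process.** We show that for $0<T<\pi$,

$$P_{\cos}(T)=T\mathfrak p/\pi+o(\mathfrak p). \tag{A.14}$$

Fix a nonzero $k_0\in C_c^\infty(\mathbb R)$. The correlation function of the kernel $s\mapsto k_0(s/N)\cos s$ is proportional to

$$\int\{\cos t+\cos(2Nx+t)\}\,k_0(x)\,k_0(x+t/N)\,dx .$$

By the Riemann–Lebesgue lemma, it converges to $\cos t$ in $C^3$ on compact sets as $N\to\infty$. After rescaling time by factors tending to one, we obtain kernels $K_N\in\mathcal K$ with $C_{K_N}=1$ and the same convergence. Hence, if $(1+2\gamma)\ell<\pi$, the pair $(\cos,R_{K_N})$ satisfies (A.1) for large $N$, with fixed $a$ and $A$ and with $\varepsilon_N\to0$.

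Pass to a subsequence of configurations along which $P_{\cos}(\cdot)/\mathfrak p$ converges pointwise to a nondecreasing function $f$, and $P_{K_N}(1)/\mathfrak p$ converges to some $c_N$ for every $N$. By (A.11), and by (A.13) applied to $K_N$,

$$|Ef(L)-c_NEL|\le C\varepsilon_N^{2/9}.$$

So $c_N$ converges to a limit $c_\infty$, and $Ef(L)=c_\infty EL$ for all admissible $\ell$ and $\gamma$. Letting $\gamma\downarrow0$ and using monotonicity gives $f(\ell)=c_\infty\ell$ on $(0,\pi)$.

Finally, for every $\ell<\pi$,

$$c_\infty\ell\le f(\pi)=1\le2f(\pi/2)=c_\infty\pi .$$

Thus $c_\infty=1/\pi$, and (A.14) follows.

**Step 3: the constant.** Fix a small $\ell$. Since (A.14) holds along every sequence, we have $P_{\cos}(2\ell)\le2\ell\mathfrak p$ for every configuration with small enough $\mathfrak p$.

Take the weights of Lemma A.1. For $x\ge0$, the set $\{F\le x\}$ is the region with thresholds $u_z+(x-1)/\beta_z$. These thresholds are positive, and the envelope probability is $P(S(\pi)>x)\le150\mathfrak p$. Hence, far enough along our sequence,

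$$P(S(2\ell)>x)\le2\ell\,P(S(\pi)>x)\qquad\text{for all }x\ge0 .$$

By (A.10), the expression in braces in (A.11) is then at most $600\ell\mathfrak p$. Combining (A.11)–(A.14) gives

$$\tfrac32\ell\,\big|P_K(1)-\mathfrak p/\pi\big|\le C\ell^{1+2/9}\mathfrak p+o(\mathfrak p).$$

Divide by $\ell\mathfrak p$, pass to the limit along the sequence, and then let $\ell\downarrow0$. Together with (A.13), this proves (i).

**Proof of (ii).** It suffices to consider sequences with $T\to\infty$ and $C_KT\mathfrak p/\pi\to\Lambda\in[0,\infty]$.

Suppose that $\Lambda<\infty$, so that $\mathfrak p\to0$. Cut $[0,T]$ into alternating long blocks of fixed length $D\ge2c_0$ and short blocks of length $2c_0$. The remaining piece has exit probability $o(1)$. The long blocks are mutually independent, and so are the short ones. By (i), the probabilities of no exit in the long blocks and of no exit in the short blocks tend respectively to

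$$\exp\Big(-\frac{D\Lambda}{D+2c_0}\Big)\qquad\text{and}\qquad\exp\Big(-\frac{2c_0\Lambda}{D+2c_0}\Big). \tag{A.15}$$

Letting $D\to\infty$ gives $1-P_K(T)\to e^{-\Lambda}$.

If $\Lambda=\infty$, multiply the thresholds by a common factor greater than one, so that $C_KT\mathfrak p/\pi$ equals any prescribed finite $\Lambda'>0$. By monotonicity, $\limsup\{1-P_K(T)\}\le e^{-\Lambda'}$. Now let $\Lambda'\to\infty$. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.1

**Proof of Theorem 3.2.** For $s\in[0,1]$ define the stationary field

$$Z^s_z(t)=(\kappa_Kb_z)^{-1/2}\int K\Big(\frac{y-t}{b_z}\Big)dW_z(y), \tag{A.16}$$

where $W$ has the constant covariance rate $\Sigma(s)$.

**Step 1: several bandwidths.** For fixed $T$, uniformly as $\lambda(s,x)\to0$,

$$P\Big(\max_z\sup_{0\le t\le Tb}|Z_z^s(t)|>x\Big)=\{1+o(1)\}\,C_KT\lambda(s,x). \tag{A.17}$$

For a single bandwidth class this is Theorem 3.1(i). For two classes with $\tau_j>\tau_{j'}$, measure time in units of $b$ and cut $[0,T]$ into finitely many short pieces. On each piece, class $j'$ uses only the noise in a closed interval that is shorter than the convex hull of the support of a class-$j$ window. Apply Lemma A.2 to class $j$, with $O$ the complement of that interval. It shows that both classes exit with probability $o(\lambda(s,x))$. Bonferroni's inequalities then give (A.17).

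**Step 2: freezing $\Sigma$.** Integration by parts gives

$$|(Z^s_z)'(t)|\le Cb^{-3/2}\sup_{|y|\le c_0b}|W_z(t+y)-W_z(t)| .$$

Restricting time to the grid $\{t_i\}$ therefore changes the maximum of polynomially many such processes by $O_P(\sqrt{\log n}/(nb))$.

Let $I_1,I_2,\dots$ be subintervals of $\mathcal T$ of length $Tb$, at mutual distances at least $2c_0b$. Let $s_k$ lie within $O(b)$ of $I_k$. By (A2) and (3.1), the covariance of $G$ on these intervals is within $O(n^{-c})$ of that of independent fields $Z^{s_k}$. Hence (F5) gives, uniformly in $x$,

$$P\Big(\max_{z,\ t_i\in\cup_kI_k}|G_{z,i}|\le x\Big)=\prod_kP\Big(\max_z\sup_{I_k}|Z_z^{s_k}|\le x\Big)+o(1). \tag{A.18}$$

Similarly, applying (F5) to the cosine process on a grid of mesh $1/n$ gives, for fixed $T$,

$$\sup_x\ \sup_{|s-t|\le Tb}|\lambda(s,x)-\lambda(t,x)|\to0 . \tag{A.19}$$

**Step 3: blocking.** Take $x_n$ with $C_K\Lambda_n(x_n)\to\Lambda<\infty$. By (A.19), for every fixed $T$,

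$$\Lambda_n(x_n)\ge T\sup_t\lambda(t,x_n)-o(1).$$

Therefore

$$\sup_t\lambda(t,x_n)\to0 . \tag{A.20}$$

Cut $\mathcal T$ into periods, each consisting of a long block of length $Db$ and a short block of length $2c_0b$. In the $k$th period choose $s_k$ so that $\lambda(s_k,x_n)$ equals the average of $\lambda(\cdot,x_n)$ over that period. This is possible by continuity.

The part of $[0,1]$ that is left over has length $O(b)$. By (A.17), (A.18) and (A.20), it contributes $o(1)$ both to $\Lambda_n(x_n)$ and to the exit probability. The same three relations give the limits (A.15) for the long and short blocks. Letting $D\to\infty$ and using (A3), we obtain $P(\mathcal M_K\le x_n)\to e^{-\Lambda}$.

The case $\Lambda=\infty$ follows by increasing $x_n$, since $\Lambda_n$ is continuous and tends to zero at infinity. ∎

**Proof of Corollary 3.1.** (i) The power law is immediate from Theorem 3.2.

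Choose $x_n$ with $\Lambda_n(x_n)=1$. Since $\mathfrak p(\Sigma,x)\ge e^{-x^2/2}$, we have $x_n^2\ge2\log\{1/(\pi b)\}$. The variable $\max_z\varrho_z$ is $1$-Lipschitz. So (F4) and (A.20) give $\Lambda_n(x_n+y)\to0$ and $\Lambda_n(x_n-y)\to\infty$ for every $y>0$. Hence

$$\mathcal M_K=x_n+o_P(1),\qquad \mathcal M_{\check K}=x_n+o_P(1), \tag{A.21}$$

and $\check r-\tilde r\to0$.

(ii) Define an array by (A.16) on the grid in $\mathcal T$, now giving $W$ the time-varying covariance rate $\Sigma(\cdot)$. This array satisfies (3.1), so by (F5) it can serve as $G$.

Round each $b_z$ up to the grid $\{(1+\epsilon)^{-j}b:j\ge0\}$. Each entry changes by a Gaussian variable with standard deviation at most $C\epsilon$. With probability tending to one, the maximum therefore changes by at most $C'\epsilon\sqrt{\log n}$.

The rounded arrays satisfy Assumptions 3.1 and 3.2. So (A.21) holds for their maxima, with a common $x_n\ge\sqrt{c\log n}$ for large $n$. It follows that $\limsup|\check r/\tilde r-1|\le C''\epsilon$ for all small $\epsilon$. ∎

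### A.5 Proof of Proposition 3.1

Write $\xi_z+i\xi_z'=\sqrt{1-\rho}\,(s\zeta_0+\zeta_z)$, where the $\zeta$'s are independent and have independent standard normal real and imaginary parts. Put $w=a+sy$. Given $s|\zeta_0|=m$, the $N$ exceedances are independent, each with probability

$$Q=\int_w^\infty te^{-(t^2+m^2)/2}I_0(tm)\,dt ,$$

where $I_0$ is the modified Bessel function.

Set $m=sy+h/a$ and $c_1=(w/(sy))^{1/2}=\{1+1/(\beta s^2)\}^{1/2}$. We use $I_0(t)\sim e^t/\sqrt{2\pi t}$ and $I_0(t)\le Ce^t/\sqrt t$. These give $NQ\to c_1e^h$ for fixed $h$, and $NQ\le C\sqrt{w/m}\,e^h$ for $h\le0$. The density of $h$ is

$$e^{-y^2/2}\,\beta\,\frac m{sy}\,\exp\Big(-\beta h-\frac{h^2}{2s^2a^2}\Big).$$

We apply dominated convergence, with the bound $Ce^{(1-\beta)h}$ for $h\le0$ and $C(1+h)e^{-\beta h}$ for $h>0$. This yields

$$e^{y^2/2}\,\mathfrak p\to\int\beta e^{-\beta h}\big(1-e^{-c_1e^h}\big)dh=c_1^\beta\,\Gamma(1-\beta).$$

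For the real vector $\xi$, the conditional exceedance probability is $Q=\Phi(m-w)+\Phi(-m-w)$. Now $NQ\to e^h$, and $NQ\le2e^h$ for $h\le0$. The same calculation, with $y+t/y$ in place of $y$, gives for each fixed $t$

$$P\Big(\max_z|\xi_z|>x+\sqrt\rho\,t/y\Big)\sim2\Gamma(1-\beta)\,\frac{\varphi(y)}y\,e^{-t}.$$

By (F2), minus the logarithm of the distribution function is convex, so this asymptotic relation may be differentiated in $t$. The density $f$ of $\max_z|\xi_z|$ therefore satisfies

$$f(x)\sim2\rho^{-1/2}\Gamma(1-\beta)\varphi(y).$$

By the Rice–Belyaev formula (Belyaev, 1968), the expected number of exits is $C_KT/\sqrt{2\pi}$ times the Gaussian surface measure of the boundary of $\mathcal D$, and that surface measure equals $f(x)$. The expected number is thus asymptotic to

$$\frac{C_KT}\pi\,\rho^{-1/2}\,\Gamma(1-\beta)\,e^{-y^2/2}.$$

Theorem 3.1(i) now gives the stated ratio. It is less than one because $\{1+1/(\beta s^2)\}^\beta<1+s^{-2}=1/\rho$. ∎

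## References

Aronowich, M. and Adler, R. J. (1986). Extrema and level crossings of χ² processes. *Adv. Appl. Probab.* 18.

Bai, L. and Wu, W. (2023). Time-varying correlation network analysis of non-stationary multivariate time series with complex trends. arXiv:2302.05158.

Barlow, R. E., Marshall, A. W. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.* 34.

Belyaev, Yu. K. (1968). On the number of exits across the boundary of a region by a vector stochastic process. *Theory Probab. Appl.* 13.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* 1.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Cheng, M.-Y., Peng, L. and Wu, J.-S. (2007). Reducing variance in univariate smoothing. *Ann. Statist.* 35.

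Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.

Dębicki, K., Hashorva, E. and Wang, L. (2020). Extremes of vector-valued Gaussian processes. *Stochastic Process. Appl.* 130.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. *J. Phys. A* 31.

Hüsler, J. and Schüpbach, M. (1988). Limit results for maxima in non-stationary multivariate Gaussian sequences. *Stochastic Process. Appl.* 28.

Ievlev, P., Shashkov, T. and Novikov, S. (2026). Asymptotic behavior of path functionals for vector-valued Gaussian processes at high levels. arXiv:2607.16502.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.

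Lindgren, G. (1980). Extreme values and crossings for the χ²-process and other functions of multidimensional Gaussian processes, with reliability applications. *Adv. Appl. Probab.* 12.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* American Mathematical Society.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

Zhao, Z. (2015). Inference for local autocorrelations in locally stationary models. *J. Bus. Econom. Statist.* 33.
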